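# Valuing Data for Wide Neural Networks without Pooling It: Few Rounds or Few Bits, but Not Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free methods such as DAVINZ score a dataset through the neural tangent kernel (NTK) at initialization, but they first collect all data in one place. We study how much the contributors must communicate if they keep their data. We work in the kernel regime, with $m$ examples, bounded labels, a bounded kernel, and a kernel matrix whose smallest eigenvalue is bounded below. For logarithmically many contributors, every $R$-round protocol that estimates the score, or the true validation loss, to a small constant error needs $\tilde\Omega(m+m^2/R^{6+\delta})$ bits in the worst case, for any fixed $\delta>0$. This holds for infinitely wide fully connected ReLU networks of any fixed depth, and the content of the messages is unrestricted. Conversely, $\tilde O(m+m^2/R^{4-\delta})$ bits suffice with shared randomness, whatever the input dimension and network size. One-shot valuation therefore costs $\tilde\Theta(m^2)$ bits, interactive valuation costs $\tilde\Theta(m)$ bits, and any polynomial saving requires polynomially many rounds. The proof also shows that accelerated gradient methods use a nearly optimal number of rounds for distributed ridge regression, among all protocols within a stated bit budget.

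## 1. Introduction

Data valuation assigns credit to the parties whose data train a model. The standard approach retrains the model on many coalitions of contributors (Ghorbani & Zou, 2019). Wu et al. (2022) proposed DAVINZ to avoid this cost. It replaces training by a score computed at initialization, whose main term is the quadratic form $\boldsymbol y^\top\boldsymbol\Theta^{-1}\boldsymbol y$ of the NTK matrix.

This matrix compares each contributor's examples with everyone else's. In the motivating applications, such as hospital consortia and data markets, values are needed before anyone hands over data. One would like each contributor to inspect the initialized network, publish a short summary, and be done. The summary could contain gradients, embeddings, sketches or a distilled dataset. Can any such scheme work, or must valuation without pooling be a long iterative process, as training is?

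We answer this question in the kernel regime and in the worst case. Assume bounded labels, a bounded kernel, a smallest eigenvalue bounded below, and $\Theta(\log m)$ contributors. The communication needed for a small constant error is then as follows.

| Rounds | Lower bound (Sec. 4.1) | Upper bound (Sec. 4.3) |
|---|---|---|
| one, or polylogarithmically many | $\tilde\Omega(m^2)$ | $\tilde O(m^2)$ |
| $R$ | $\tilde\Omega(m+m^2/R^{6+\delta})$ | $\tilde O(m+m^2/R^{4-\delta})$ |
| unlimited | $\tilde\Omega(m)$ | $\tilde O(m)$ |

The lower bound is our main result. Its instances have input dimension $O(m)$, so the first row is the cost of transmitting a raw dataset of that shape. It also applies to the true validation loss, so designing a better score cannot avoid it. Sec. 5 derives consequences for Shapley values and distributed optimization. We do not close the gap between the exponents 4 and 6.

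## 2. Related Work

**Training-free valuation.** DAVINZ, the complexity-gap score (Ki et al., 2023) and NTK-based Shapley methods (Wang et al., 2024; Shin et al., 2026) operate on a pooled kernel matrix. Xu et al. (2022) appraise data through secure computation, and Haghifam et al. (2026) study private assessment of data sharing. Kong & Valiant (2018) estimate learnability from few samples under distributional assumptions. Our subject is the trade-off between rounds and bits for arbitrary data.

**Distributed regression.** Arjevani & Shamir (2015) prove that acceleration is round-optimal for algorithms that satisfy a structural assumption on their iterates. For unrestricted algorithms, they prove a quadratic bound for a single round. Dagan et al. (2019) prove quadratic memory bounds for one-pass linear prediction. These results concern finding a solution vector. Vempala et al. (2020) and Ghadiri et al. (2024) study the total communication of regression. To our knowledge, no earlier bound is nearly quadratic for unrestricted multi-round protocols that only approximate the optimal value of a well-conditioned problem.

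**Techniques.** Communication problems about rotations go back to Raz (1999); see also Klartag & Regev (2011) and Arunachalam et al. (2023). Their bounds are sublinear in the dimension. Our hard problem is a continuous analogue of pointer chasing (Nisan & Wigderson, 1993). We borrow four ideas:

- the path encoding of a matrix product in a linear system (Harrow et al., 2009);
- density restoration (Göös et al., 2017; Mao et al., 2025);
- amplification over independent segments (Assadi & N, 2021);
- Lipschitz contraction of Markov operators (Ollivier, 2009).

The new steps are Lemmas A.4 and A.5. Our upper bound adapts recursive preconditioning (Spielman & Teng, 2014; Dereziński & Sidford, 2025).

## 3. Backgrounds and Notations

### 3.1. Data Valuation in the Kernel Regime

There are $K$ contributors. Their datasets, which may be empty, form a pooled dataset $S$ of size $m_S\le m$ with labels $\boldsymbol y\in[-1,1]^{m_S}$. Labels are measured relative to the initial network output.

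A public kernel satisfies $\Theta(x,x)\le1$. It may be the empirical NTK $\langle\nabla_\theta f(x,\theta_0),\nabla_\theta f(x',\theta_0)\rangle$ or its infinite-width limit (Jacot et al., 2018). Let $\boldsymbol\Theta=\Theta(S,S)+\zeta I$ for a public $\zeta\in[0,1]$, and define

$$\Gamma(S)=\boldsymbol y^\top\boldsymbol\Theta^{-1}\boldsymbol y/m_S,\qquad f_S(x)=\Theta(x,S)\boldsymbol\Theta^{-1}\boldsymbol y .$$

The function $f_S$ is the converged predictor of the linearized network, with ridge penalty $\zeta$. Its mean squared error on a public validation set $T$ is denoted by $\mathcal L_T$.

The DAVINZ score is $-\kappa\sqrt{\Gamma(S)}-d_{\mathcal H}(T,S)$. The second term is a distance between kernel mean embeddings, which a few random projections estimate in one round. We therefore concentrate on $\Gamma$ and $\mathcal L_T$.

### 3.2. Valuation Protocols

**Definition 1** (Protocol). *The contributors share a random string and have unlimited computing power. In each round, they simultaneously broadcast self-delimiting messages. Each message is an arbitrary function of the sender's data, the shared randomness and the earlier rounds. The output is computed from the transcript and the public information. The cost is the worst-case total number of bits.*

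Everyone can simulate a server that holds no private data, so our lower bounds also cover server-based protocols. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log m$ and constants that depend on parameters declared fixed. Throughout, $m$ is sufficiently large.

## 4. Data Valuation without Pooling

### 4.1. Communication Lower Bound for Wide Networks

Consider a kernel on the unit sphere of the form

$$\Theta(x,x')=g(\langle x,x'\rangle),\qquad g(t)=\sum_{r\ge0}g_rt^r,\quad g_r\ge0,\quad g(1)=1,\quad g_1>0.\tag{1}$$

The normalized infinite-width NTK of a fully connected ReLU network of any depth has this form. It is built by sums, products and compositions from the two arc-cosine kernels, whose series have nonnegative coefficients and positive linear terms.

Call an instance *admissible* if it has at most $m$ training examples, unit inputs in $\mathbb R^{2m}$, labels in $\{0,\pm1\}$, and $\lambda_{\min}(\boldsymbol\Theta)\ge g_1/2$.

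**Theorem 1** (Lower Bound). *Fix a kernel (1) and $\delta>0$. There is $\epsilon_0>0$, depending only on $g_1$, with the following property. Let $K$ be a positive multiple of 4. Suppose a protocol estimates $\Gamma(S)$ within $\epsilon_0$, with probability at least $2/3$, on every admissible instance. Then:*

*(a) its cost is $\tilde\Omega(m^{1-2/K})$, however many rounds it uses;*

*(b) if it uses at most $R$ rounds, its cost is $\tilde\Omega(m^{2-8/K}/R^{6+\delta})$.*

*Both statements also hold with $\mathcal L_T$ in place of $\Gamma(S)$.*

Appendix A.1 contains the proof. For $K\ge\log m$, the factors $m^{-2/K}$ and $m^{-8/K}$ are bounded below by constants. Twelve contributors already force superlinear cost when $R=m^{o(1)}$.

### 4.2. Datasets as Chains of Rotations

The hard datasets encode orthogonal matrices $V_1,\dots,V_n$ of size $N\times N$, where $m\asymp n^3N$. The data have a small score and a small validation loss precisely when $V_n\cdots V_1$ nearly fixes a public vector. Passing that vector along the chain takes few bits and many rounds. Publishing the matrices takes one round and many bits.

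To exclude other strategies, we force the contributors to disclose every direction in which their messages have made a matrix predictable. A counting argument keeps these subspaces small. Independence between contributors then shows that disclosed directions can join into longer paths only slowly, up to an error in each round. A multiscale argument prevents these errors from accumulating. Consequently, each long segment of the chain forgets most of its input, and several independent segments forget almost all of it.

### 4.3. Interactive Valuation Algorithm

Let $\xi_1,\xi_2,\dots$ be shared independent centered Gaussian processes with covariance $\Theta$. For an empirical NTK, these are derivatives of the initialized network in Gaussian parameter directions. Set $Z_{ir}=\xi_r(x_i)+\sqrt\zeta\,\varepsilon_{ir}$, with independent standard normal $\varepsilon_{ir}$. Each contributor can compute its own rows of $Z$.

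Let $Z_j$ consist of the first $D_j$ columns, where $D_j\asymp m/b^j$ for a large constant $b$. Put

$$M_0=Z_0Z_0^\top/D_0,\qquad M_j=Z_jZ_j^\top/D_j+b^jI\quad(1\le j\le J).$$

Suppose each contributor holds its own coordinates of a vector $u$. Computing $M_ju$ then takes one round, in which each contributor broadcasts its $D_j$-dimensional share of $Z_j^\top u$.

**Algorithm 1** (Multilevel Valuation)

1. Broadcast the shares of $Z_J^\top Z_J$. By the Woodbury identity, $B_J=M_J^{-1}$ can now be applied in one round.
2. For $j=J-1,\dots,0$, define $B_j\approx M_j^{-1}$ by Chebyshev iteration with preconditioner $B_{j+1}$.
3. Compute $\alpha=B_0\boldsymbol y$. Broadcast the shares of $\boldsymbol y^\top\alpha$ and of $\widehat w=Z_0^\top\alpha/D_0$.
4. Output $\widehat\Gamma=\boldsymbol y^\top\alpha/m_S$ and the validation loss $\widehat{\mathcal L}$ of the predictor $\sum_r\widehat w_r\xi_r$.

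**Theorem 2** (Upper Bound). *Fix $\lambda,\delta\in(0,1)$, and let $\epsilon\in(0,1)$. Assume $\Theta(x,x)\le1$, $|y_i|\le1$ and $\lambda_{\min}(\boldsymbol\Theta)\ge\lambda$. For every $R\ge1$, there is a protocol with at most $R$ rounds and cost*

$$\mathrm{poly}(1/\epsilon)\cdot\tilde O\big(K(m+m^2/R^{4-\delta})\big)$$

*such that, with probability at least $0.9$,*

$$|\widehat\Gamma-\Gamma(S)|\le\epsilon\Gamma(S)+1/m,\qquad|\widehat{\mathcal L}^{1/2}-\mathcal L_T^{1/2}|\le\epsilon+1/m .$$

See Appendix A.2 for the proof. The cost depends on neither the input dimension nor the number of network parameters.

## 5. Consequences

### 5.1. The Cost of Shapley Values

Consider the game in which a coalition $\mathcal C$ receives $-\sqrt{\Gamma(S_{\mathcal C})}$, and a coalition without data receives zero.

**Proposition 1** (Shapley Values). *Fix a kernel (1), $\delta\in(0,1)$ and a sufficiently small $\epsilon>0$, and let $K=4\lceil\log m\rceil$. Consider estimating the Shapley vector within $\ell_1$ error $\epsilon$, with probability $2/3$, on all admissible instances. The optimal cost of an $R$-round protocol is between $\tilde\Omega(m+m^2/R^{6+\delta})$ and $\tilde O(m+m^2/R^{4-\delta})$.*

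Near-linear communication is therefore attainable in about $m^{1/4}$ rounds, and it requires about $m^{1/6}$ rounds.

### 5.2. Optimality of Acceleration

**Proposition 2** (Distributed Ridge Regression). *Fix $\delta>0$ and a multiple $K\ge8$ of 4. There is $c_0>0$ such that the following holds whenever $1/c_0\le\chi\le d$. Let the rows of $(Z,\boldsymbol y)$ be divided among $K$ parties. Suppose a protocol estimates*

$$\min_{w\in\mathbb R^d}\ \|Zw-\boldsymbol y\|^2+\|w\|^2$$

*within a factor of 2, with probability $2/3$, whenever $Z^\top Z+I\preceq\chi I$. Then it uses at least $c_0\chi^{1/2-\delta}$ rounds or at least $c_0d^{2-8/K}/\chi$ bits.*

Accelerated methods use $O(\sqrt\chi)$ rounds of $O(d)$ numbers, up to logarithms of the accuracy. When $K\ge12$ and $\chi$ is a sufficiently small power of $d$, their round count is thus nearly optimal even among protocols that send polynomially more bits. No structural assumption is made. Both propositions are proved in Appendix A.3.

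## 6. Conclusion & Discussion

In the kernel regime, a score defined at initialization can still require a long interaction. With logarithmically many contributors, we determined the worst-case cost of both one-shot and fully interactive valuation up to logarithms. We also showed that polynomial savings require polynomially many rounds.

The exact exponent of $R$ remains open, as does the case of two contributors. Our lower bounds leave room for short summaries of specially structured data. Our protocol gives no formal privacy guarantee, and our results make no claim about feature learning.

## A. Proofs

### A.1. Proof of Theorem 1

Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector and $v=\mathbf 1/\sqrt N$. Integrals over the unit sphere use the uniform probability measure. We write $P_E$ for the orthogonal projection onto $E$.

#### A.1.1. Encoding a chain as a dataset

Take integers $n\ge H\ge1$, and put $p=4Hn^2$ and $\gamma=1/(2n)$. Given $V_1,\dots,V_n\in O(N)$, let

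$$\Delta=\|V_n\cdots V_1v-v\|^2 .$$

Form a matrix $Z$ with $n+1$ column blocks of size $N$, numbered $0,\dots,n$. Its rows $z_i$ are of two kinds.

- **Link rows.** For each $j\in[n]$, take $p$ groups of $N$ rows. A group is the matrix $\frac12O[-V_j,\ I]$, placed in blocks $j-1$ and $j$. Every group has its own independent public Haar matrix $O$. All these rows have label $0$.
- **Boundary rows.** For each coordinate vector $e$ of block $0$ or block $n$, and each sign $\sigma$, take $pn/2$ copies of $\sigma\gamma e$ with label $\sigma$.

There are $m_S=3pnN$ rows, and $\|z_i\|^2\le1/2$. The training input $x_i$ is $z_i$, completed to a unit vector by a coordinate used by no other input.

The validation set consists of one fresh copy of each boundary example, with a new private coordinate. It does not depend on the $V_j$. The total input dimension is at most $2m_S$.

By the Schur product theorem,

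$$\boldsymbol\Theta\succeq g_1(ZZ^\top+I/2).\tag{2}$$

Hence the instance is admissible when $m_S\le m$.

**Lemma A.1.** *Assume $N\ge p$. Then:*

*(i) $\Gamma(S)\le(\Delta+2/H)/g_1$;*

*(ii) $\Gamma(S)\ge\Delta^2/14400$ with probability at least $0.99$ over the public matrices;*

*(iii) $(g_1\Gamma(S)/2)^2\le\mathcal L_T\le12\Gamma(S)/g_1$.*

*Proof.* Let $f_j=V_j\cdots V_1\mathbf 1$, with $f_0=\mathbf 1$.

(i) Substituting $w=(f_0,\dots,f_n)/\gamma$ gives

$$\boldsymbol y^\top(ZZ^\top+I)^{-1}\boldsymbol y=\min_w\|Zw-\boldsymbol y\|^2+\|w\|^2\le\frac{m_S}3\Big(\Delta+\frac2H\Big).\tag{3}$$

Now apply (2).

(ii) Define $u\in\mathbb R^{m_S}$ as follows:

- on a group of link $j$, it equals $2Of_j/p$;
- on a boundary row $\sigma\gamma e$ of block $0$, it equals $\sigma\langle e,f_0\rangle/(pn\gamma)$;
- on a boundary row $\sigma\gamma e$ of block $n$, it equals $-\sigma\langle e,f_n\rangle/(pn\gamma)$.

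Link $j$ contributes $(-f_{j-1},f_j)$ to $Z^\top u$. The boundaries contribute $f_0$ and $-f_n$. Direct calculation gives

$$Z^\top u=0,\qquad\|u\|^2=\frac{3N}{Hn},\qquad u^\top\boldsymbol y=nN\Delta,\qquad\frac{(u^\top\boldsymbol y)^2}{\|u\|^2}=\frac{m_S\Delta^2}{36}.\tag{4}$$

Let $\Xi_r=\sum_iu_iz_i^{\otimes r}$. The private coordinates and $\zeta$ change only the diagonal of the kernel matrix, so

$$u^\top\boldsymbol\Theta u\le2\|u\|^2+\sum_rg_r\|\Xi_r\|^2 .$$

We have $\Xi_1=0$. For $r\ne1$, the link groups contribute independent terms. The second moment of each term is at most that group's share of $\|u\|^2$. For $r\ge2$, this follows from orthogonality of the rows in a group. For $r=0$, it follows from $\mathbb E\langle\mathbf 1,Of\rangle^2=\|f\|^2$. The total variance of $\Xi_r$ is therefore at most $\|u\|^2$.

For even $r$, symmetry gives $\mathbb E\Xi_r=0$. Now let $r\ge3$ be odd, and let $o,o'$ be independent uniform unit vectors. The mean contribution of link $j$ has squared norm

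$$4N^22^{-r}\,\mathbb E\big[\langle o,f_j\rangle\langle o',f_j\rangle\langle o,o'\rangle^r\big]=4N^22^{-r}\,\mathbb E\langle o,o'\rangle^{r+1}\le2 .$$

Each boundary contribution has squared norm at most $N\gamma^4$. Contributions are mutually orthogonal within each of three families: odd links, even links, and boundaries. Since $N\ge4Hn^2$ and $n\ge H$,

$$\|\mathbb E\Xi_r\|^2\le3(2n+2N\gamma^4)\le\|u\|^2 .$$

Thus $\mathbb E\,u^\top\boldsymbol\Theta u\le4\|u\|^2$. The claim follows from Markov's inequality, (4), and $m_S\Gamma\ge(u^\top\boldsymbol y)^2/(u^\top\boldsymbol\Theta u)$.

(iii) Put $\alpha=\boldsymbol\Theta^{-1}\boldsymbol y$ and $\sigma_0=\zeta+1-g(\gamma^2)\in[g_1/2,2]$. The kernel vector of the fresh copy of example $i$ is column $i$ of $\boldsymbol\Theta-\sigma_0I$. Its residual is therefore $\sigma_0\alpha_i$.

Only boundary labels are nonzero, so $\sum_{i\text{ boundary}}y_i\alpha_i=m_S\Gamma$. Cauchy–Schwarz gives the lower bound. The upper bound follows from $\|\alpha\|^2\le2m_S\Gamma/g_1$ and $|T|=2m_S/3$. □

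#### A.1.2. Two distributions on chains

Take $2L$ *segments*, each a sequence of $k$ orthogonal matrices. Different segments belong to disjoint sets of contributors. Let $A$ be the product of the first $L$ segments and $A'$ the product of the others. Set $\mathbf a=Av$ and $\mathbf b=A'v$.

The chain consists of the factors of $A$, then $H$ identity matrices, then the transposed factors of $A'$ in reverse order. It has length $n=H+2Lk$, and $\Delta=\|\mathbf a-\mathbf b\|^2$. Each contributor holds the link rows of its own matrices. The first contributor also holds the identity links and the boundary rows.

Under the *null law*, all segment matrices are independent and Haar distributed. Then $\Delta\ge1$ with probability at least $0.99$ for large $N$.

Let $\rho(a,z)\propto e^{\beta N\langle a,z\rangle}$, normalized to be a probability density in either argument. The *planted law* has density

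$$\int\rho(\mathbf a,z)\rho(\mathbf b,z)\,dz$$

with respect to the null law. Under it, $\mathbf a$ and $\mathbf b$ are conditionally independent draws from $\rho(\cdot,z)$ for a uniform $z$.

For fixed $t>0$, the cap $\|a-z\|^2\le t/2$ has measure at least $C_t^{-N}$. Hence

$$\Pr(\|\mathbf a-z\|^2>t)\le C_t^Ne^{-\beta Nt/4}.$$

We can therefore fix $\beta=\beta(H)$ so that $\Delta\le1/H$ with planted probability at least $0.99$.

Fix a deterministic protocol of cost at most $c$. It has at most $2^c$ transcripts. A *record* $\mathcal R$ is a function of the matrices with two properties: it determines the transcript, and the contributors' inputs are conditionally independent given $\mathcal R$ under the null law. The transcript itself is a record. Probabilities below refer to the null law unless stated otherwise.

Call a random orthogonal matrix $W$ *$\theta$-contracting* if the operator $\mathsf T\varphi(x)=\mathbb E\varphi(Wx)$ satisfies

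$$\|\nabla\mathsf T\varphi\|_\infty\le\theta\|\nabla\varphi\|_\infty$$

for every $C^1$ function $\varphi$ on the sphere.

**Lemma A.2.** *Suppose that, with probability at least $0.99$, all segment products are $\theta$-contracting conditionally on a record. If $\theta^L\sqrt N\le1/(1300\beta)$, then the null and planted laws of the transcript are within total variation distance $0.02$.*

*Proof.* Fix such a value of the record. Let $\rho_{\mathbf a}(z)=\mathbb E[\rho(\mathbf a,z)\mid\mathcal R]$, and define $\rho_{\mathbf b}$ likewise.

For $|\psi|\le1$, put $\varphi(a)=\int\rho(a,z)\psi(z)\,dz$. For a unit vector $e\perp a$, rotational symmetry about $a$ gives

$$|\partial_e\varphi(a)|\le\beta N\int|\langle e,z\rangle|\rho(a,z)\,dz\le\frac{\beta N}{\sqrt{N-1}}\le2\beta\sqrt N .$$

By conditional independence, $\mathbb E[\varphi(\mathbf a)\mid\mathcal R]=(\mathsf T_1\cdots\mathsf T_L\varphi)(v)$. The function $\mathsf T_1\cdots\mathsf T_L\varphi$ has spherical mean $\int\psi$. Its oscillation is at most $2\pi\beta\theta^L\sqrt N\le0.005$. Taking the supremum over $\psi$ gives $\int|\rho_{\mathbf a}-1|\le0.005$, and the same holds for $\rho_{\mathbf b}$.

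The planted-to-null likelihood ratio of the record is

$$\int\rho_{\mathbf a}\rho_{\mathbf b}\ge1-\int|\rho_{\mathbf a}-1|-\int|\rho_{\mathbf b}-1|\ge0.99 .$$

This holds with probability at least $0.99$, which proves the claim. □

#### A.1.3. Contraction with unlimited rounds

**Lemma A.3.** *Suppose each segment is a single matrix. With probability at least $0.99$, all segments are $\theta$-contracting conditionally on the transcript, where $\theta=\sqrt{2(c+5)/(N-1)}$.*

*Proof.* With probability at least $0.99$, the realized transcript has probability at least $2^{-c}/100\ge e^{-c-5}$.

Fix a matrix $U$ of the chain, orthonormal vectors $x,e$, and a function $\varphi$ with $\|\nabla\varphi\|_\infty\le1$. Put $Y=\langle\nabla\varphi(Ux),Ue\rangle$. Given $Ux$, the vector $Ue$ is uniform on the unit sphere of $(Ux)^\perp$. Hence $\mathbb Ee^{tY}\le e^{t^2/(2(N-1))}$.

For a transcript as above and $t>0$, Jensen's inequality gives

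$$\mathbb E[Y\mid\mathcal R]\le\frac{c+5}t+\frac t{2(N-1)} .$$

The left side is $\partial_e\mathsf T\varphi(x)$. Optimizing over $t$ completes the proof. □

#### A.1.4. Contraction with few rounds

We begin with a deterministic lemma. In its application, $P_j^t$ describes the directions in which the $j$-th matrix is known after round $t$.

**Lemma A.4** (Slow Growth of Known Paths). *Let $q\ge2$ and $h\ge0$ be integers. Let $k=2(3q)^h+1$ and $0<\eta\le1/(3200q^2)$. For $j\in[k]$ and integers $t\ge0$, let $P_j^t$ be orthogonal projections whose ranges increase with $t$. Assume $P_j^0=0$, and put $Q_j^t=I-P_j^t$. Suppose that*

$$\|P_l^tQ_j^tP_i^t\|\le\eta\qquad(i<j<l),\tag{5}$$

$$\|P_{j+1}^{t+1}Q_j^tP_{j-1}^{t+1}\|\le\eta\qquad(1<j<k).\tag{6}$$

*Then $\|P_k^tP_1^t\|\le10\eta$ for all $t\le q^h$.*

*Proof.* Define

$$\mu(u,\ell)=\sup\big\{\|P_l^{t+u}Q_j^tP_i^{t+u}\|:\ t\ge0,\ j-i\ge\ell,\ l-j\ge\ell\big\},$$

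with an empty supremum equal to zero. Replacing an outer projection by its version at an earlier time cannot increase such a norm. We use this repeatedly.

For any $a,b$ and any time $s$, we have the identity

$$Q_j^t=Q_j^tQ_a^s+Q_b^sQ_j^tP_a^s+P_b^sQ_j^tP_a^s.\tag{7}$$

*Initial bound.* Take $a=j-1$, $b=j+1$ and $s=t+1$. Multiply (7) on the left by $P_l^{t+1}$ and on the right by $P_i^{t+1}$. Expand $Q_j^t=I-P_j^t$ in the first two terms. By (5), each has norm at most $2\eta$. (The first vanishes if $i=a$, and the second if $l=b$.) The third has norm at most $\eta$ by (6). Hence $\mu(1,1)\le5\eta$.

*Extending time.* For an integer $r\ge2$, suppose $j-i\ge r\ell$ and $l-j\ge r\ell$. Take

$$a=j-(r-1)\ell,\qquad b=j+(r-1)\ell,\qquad s=t+(r-1)u .$$

Multiply (7) by $P_l^{t+ru}$ and $P_i^{t+ru}$. After the same expansion, each of the first two terms has norm at most $2\mu(u,\ell)$. The third has norm at most $\mu((r-1)u,(r-1)\ell)$. Induction on $r$ gives

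$$\mu(qu,q\ell)\le4q\,\mu(u,\ell).\tag{8}$$

*Reducing error.* Suppose $j-i\ge3\ell$ and $l-j\ge3\ell$. Put $a=j-2\ell$ and $b=j+2\ell$. A prime denotes time $t+u$, and no superscript denotes time $t$. Then

$$P_l'Q_jP_i'=P_l'P_bQ_jP_aP_i'+P_l'Q_bQ_jP_i'+P_l'P_bQ_jQ_aP_i' .$$

The first term has norm at most $\eta$ by (5).

In the second term, insert $I=P_{j+\ell}'+Q_{j+\ell}'$ between $Q_b$ and $Q_j$. The part containing $P'_{j+\ell}$ has norm at most

$$\|P_l'Q_bP_{j+\ell}'\|\,\|P_{j+\ell}'Q_jP_i'\|\le\mu(u,\ell)^2 .$$

In the part containing $Q'_{j+\ell}$, expand both $Q_b$ and $Q_j$. This gives four terms, each of norm at most $\eta$ by (5) at time $t+u$.

Treat the third term in the same way, inserting $P_{j-\ell}'+Q_{j-\ell}'$ between $Q_j$ and $Q_a$. Altogether,

$$\mu(u,3\ell)\le2\mu(u,\ell)^2+9\eta.\tag{9}$$

If $\mu(u,\ell)\le10\eta$, then (8) and (9) give

$$\mu(qu,3q\ell)\le3200q^2\eta^2+9\eta\le10\eta .$$

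Therefore $\mu(q^h,(3q)^h)\le10\eta$. Apply this at $t=0$ and the middle index $j$, where $Q_j^0=I$. □

**Lemma A.5** (Contraction of a Segment). *Let $q,h,k,\eta$ be as in Lemma A.4, and put $\tau=\eta^2N$. Assume $\tau\ge C\log(k/\eta)$ for a large absolute constant $C$. Suppose each segment is held by two contributors, one holding its odd-indexed matrices and the other its even-indexed matrices.*

*If the protocol has $R\le q^h$ rounds and cost $c\le10^{-5}\tau^2$, then there is a record with the following property. Each segment product is conditionally $13\eta$-contracting, except with probability $e^{-\tau/400}$.*

*Proof.* Consider a segment $U_1,\dots,U_k$. Write $W_j=U_j\cdots U_1$, with $W_0=I$. We add disclosures after each round, treating all segments in the same way. These disclosures serve only the analysis, and the protocol does not see them.

**Step 1: bets.** For each $j$, maintain a public subspace $E_j$ on which $U_j$ has been disclosed. Initially $E_j=\{0\}$.

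A *bet* is an event about one contributor's matrices. Its parameters include hypothetical values of the partner's matrices, which are substituted in the formulas below. There are two types.

- **Type I.** The further parameters are unit vectors $x,y$ and indices $0\le i<j<l\le k$, where the contributor holds $U_j$. The bet wins if
$$\big|\langle y,\,U_{l-1}\cdots U_j(I-P_{E_j})U_{j-1}\cdots U_{i+1}x\rangle\big|>\eta/2 .$$
- **Type II.** This type is available to the holder of $U_k$. The further parameters are orthonormal vectors $x,e$ and a continuous map $y(\cdot)$ from the sphere to the unit ball. Put $x'=W_{k-1}x$ and $e'=W_{k-1}e$. The bet wins if $\|P_{E_k}x'\|<1/2$ and
$$\big|\langle y(U_kx'),\,U_k(I-P_{E_k+\mathbb Rx'})e'\rangle\big|>\eta/2 .$$

A bet can be evaluated with at most two matrix–vector queries to each of the contributor's matrices or their transposes. For Type I, move $x$ forward and $y$ backward, and query $U_j$ last. For Type II, move $x$ and $e$ forward, query $U_kx'$, and make the remaining query last.

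In both cases, the last query has norm at most 1 and is orthogonal to all directions already known for that matrix. Its answer is tested against a vector of norm at most 1 that is already determined.

Conditionally on adaptive queries, a Haar matrix is a uniformly random isometry between the orthogonal complements of its known domain and known range. Suppose these complements have dimension at least $N/2$. The standard spherical cap bound then gives

$$\Pr(\text{win}\mid\text{answers to earlier queries})\le2e^{-\tau/16}.\tag{10}$$

For fixed inputs, the winning parameters form an open subset of a separable metric space. By Fatou's lemma, the winning probability under any input law is lower semicontinuous in the parameters. Fix an enumerated countable dense set of parameters. If any bet has winning probability above a given threshold, then so does one in this set.

**Step 2: disclosures.** Put $\omega=e^{-\tau/64}$ and $s=\lfloor\tau/2000\rfloor$. After each round, each contributor repeats the following procedure.

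1. Select the first bet whose winning probability, conditional on all messages and disclosures so far, exceeds $\omega$. If there is none, stop for this round.
2. Announce whether the bet wins.
3. If it wins, disclose its queries and their answers, and enlarge the subspaces $E_j$ accordingly.

A contributor *aborts* and makes no more disclosures once it has $s$ wins in total. Thus $\dim E_j\le2s\le N/2$ throughout, and the procedure terminates almost surely.

Every message and announcement depends only on its sender's input and the preceding history. The inputs therefore remain conditionally independent, so the final history $\mathcal R$ is a record.

More precisely, a contributor's conditional law is Haar measure, conditioned on its disclosed answers and restricted to inputs consistent with its own messages and announcements. This law does not involve anyone else's disclosures, or anyone else's message in the current round. Two facts follow.

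- **(F1)** A contributor's choice of bet is determined by the transcript and its own earlier announcements and disclosures.
- **(F2)** Its subspaces after round $t+1$ are determined by its own input and the history through the disclosures of round $t$.

We now bound the probability of an abort. Every selected bet wins with conditional probability greater than $\omega$. Except with probability $se^{1-1/\omega}$, the contributor therefore uses at most $\omega^{-2}$ trials to obtain each of its wins.

Fix a transcript and a list of $s$ such waiting times. There are at most $2^c\omega^{-2s}$ choices. By (F1), each choice determines an adaptive query procedure that evaluates only the $s$ bets designated as wins. The outcomes of all other bets are read from the list.

Run this procedure on unconditioned Haar matrices. By (10), all $s$ bets win with probability at most $(2e^{-\tau/16})^s$. A union bound gives

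$$\Pr(\text{abort})\le se^{1-1/\omega}+2^c(2e^{-\tau/32})^s\le e^{-\tau}.\tag{11}$$

**Step 3: the hypotheses of Lemma A.4.** Let $E_j^t$ be the subspace after the disclosures of round $t$, held constant for $t\ge R$. Let $P_j^t$ project onto $W_{j-1}^{-1}E_j^t$.

If a contributor has not aborted by time $t$, each of its bets has conditional winning probability at most $\omega$. At time $0$, this follows from (10).

For $i<j<l$, the norm in (5) equals the supremum of the Type I expression over unit vectors $x\in U_iE_i^t$ and $y\in E_l^t$, evaluated at the partner's true matrices.

Condition on the history at time $t$ and on the matrices of the partner of the holder of $U_j$. By conditional independence, conditioning on the partner does not change the holder's law. Both subspaces are now fixed.

Each subspace has a $1/4$-net of at most $9^{2s}$ unit vectors. A bilinear norm is at most twice its maximum over these nets. Unless the holder has already aborted, (5) therefore fails with conditional probability at most

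$$81^{2s}\omega\le e^{-\tau/100}.\tag{12}$$

The same argument applies to (6). Its two subspaces are $U_{j-1}E_{j-1}^{t+1}$ and $E_{j+1}^{t+1}$. Both belong to the partner, so (F2) shows that the conditioning fixes them.

Let $\mathcal G$ be the event that neither contributor aborts and that all instances of (5) and (6) hold. Since $R\le k$,

$$\Pr(\mathcal G^c)\le2e^{-\tau}+2(R+1)k^3e^{-\tau/100}\le e^{-\tau/200}.$$

By Markov's inequality, with probability at least $1-e^{-\tau/400}$ the record satisfies

$$\Pr(\mathcal G^c\mid\mathcal R)\le e^{-\tau/400}.$$

Fix such a record. Neither contributor has aborted, because the record determines whether they have.

**Step 4: contraction.** Fix orthonormal vectors $x,e$ and a $C^1$ function $\varphi$ with $\|\nabla\varphi\|_\infty\le1$.

Apply the net argument to Type I bets with $(i,j,l)=(0,1,k)$. Except with conditional probability $2e^{-\tau/100}$, both $\|P_k^RQ_1^Rx\|$ and $\|P_k^RQ_1^Re\|$ are at most $\eta$. On $\mathcal G$, Lemma A.4 gives $\|P_k^RP_1^R\|\le10\eta$.

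Write $E=E_k^R$, $x'=W_{k-1}x$ and $e'=W_{k-1}e$. On these events,

$$\|P_Ex'\|\le11\eta,\qquad\|P_Ee'\|\le11\eta .$$

Because $x'\perp e'$,

$$\|P_{E+\mathbb Rx'}e'\|^2=\|P_Ee'\|^2+\frac{\langle P_Ee',P_Ex'\rangle^2}{1-\|P_Ex'\|^2}\le(12\eta)^2 .$$

Now use the Type II bet with $y=\nabla\varphi$, again conditioning on the partner's matrices. It wins with conditional probability at most $\omega$. Hence

$$|\langle\nabla\varphi(W_kx),W_ke\rangle|\le12\eta+\eta/2,$$

except with conditional probability $e^{-\tau/400}+2e^{-\tau/100}+\omega\le\eta/2$.

The left side never exceeds 1. Taking conditional expectations gives $|\partial_e\mathsf T\varphi(x)|\le13\eta$. The record was fixed before $x$, $e$ and $\varphi$, so the segment product is $13\eta$-contracting. □

#### A.1.5. Completing the proof

Suppose $N\ge p$. By Lemma A.1, under the null law both $\Gamma$ and $\mathcal L_T$ are at least $(g_1/28800)^2$ with probability at least $0.98$. Under the planted law, both are at most $36/(Hg_1^2)$ with probability at least $0.99$.

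Put $\epsilon_0=(g_1/28800)^2/4$, and fix an integer $H$ with $36/(Hg_1^2)\le\epsilon_0$. Thresholding the protocol's output then distinguishes the two laws with advantage at least $0.3$. By averaging, this remains true for some fixed value of all public randomness. It therefore suffices to show that a protocol cheaper than claimed satisfies the hypothesis of Lemma A.2.

We may assume $K\le4\lceil\log m\rceil$. Additional contributors can be left idle, which changes the claimed bounds only by constants. In both parts, set $N=\lfloor m/(12Hn^3)\rfloor$.

**(a)** Take $k=1$ and $L=K/2$. Then $N=\tilde\Omega(m)$, so $N\ge p$. Lemma A.2 applies once $\theta\le c_1N^{-1/K}$, for a constant $c_1>0$ depending on $\beta$. By Lemma A.3, this holds unless $c=\Omega(N^{1-2/K})$.

**(b)** If $R^{6+\delta}\ge m^{1-6/K}$, part (a) already gives the claim. We may therefore assume $K\ge8$ and $R^{6+\delta}<m$.

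Fix an integer $q$ with $\log_q3\le\delta/6$. Take

$$h=\lceil\log_qR\rceil,\qquad k=2(3q)^h+1,\qquad L=K/4 .$$

Then $n=\tilde O(R^{1+\delta/6})=\tilde O(m^{1/6})$. Hence $N=\tilde\Omega(\sqrt m)$ and $N\ge p$.

Let $\eta=c_2N^{-2/K}$, with $c_2>0$ sufficiently small in terms of $q$ and $\beta$. Then

$$\eta\le\frac1{3200q^2},\qquad(13\eta)^L\sqrt N\le\frac1{1300\beta},\qquad\tau\ge c_2^2\sqrt N .$$

Apply Lemma A.5 and take a union bound over the segments. The hypothesis of Lemma A.2 holds unless

$$c>10^{-5}\tau^2=\Omega(N^{2-8/K})=\tilde\Omega\big(m^{2-8/K}/R^{6+\delta}\big).\qquad\square$$

### A.2. Proof of Theorem 2

**Spectral approximation.** We use the following consequence of Koltchinskii & Lounici (2017). Let $\widehat\Sigma$ be the empirical covariance of $D$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$. For $t\ge1$, with probability at least $1-e^{-t}$,

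$$\|\widehat\Sigma-\Sigma\|\le C(\sqrt\varrho+\varrho),\qquad\varrho=(\operatorname{tr}\Sigma+t)/D .$$

The columns of $Z$ are independent $\mathcal N(0,\boldsymbol\Theta)$ vectors. Require $b^J\le\sqrt m$. For a large constant $C'$, take

$$D_0=\lceil C'm/(\lambda\epsilon^2)\rceil,\qquad D_j=\lceil C'm/b^j\rceil\quad(j\ge1).$$

Multiply the columns by $\boldsymbol\Theta^{-1/2}$ at level $0$, and by $(\boldsymbol\Theta+b^jI)^{-1/2}$ at level $j$. The resulting covariances have norm at most 1, and traces at most $m$ and $2m/b^j$ respectively. With probability at least $0.99$, we thus have simultaneously, in the Loewner order,

$$M_0\in(1\pm\epsilon/2)\boldsymbol\Theta,\qquad M_j\in(1\pm1/2)(\boldsymbol\Theta+b^jI).\tag{13}$$

**The recursion.** By (13), consecutive matrices have relative condition number $O(b)$. The first pair is an exception, with relative condition number $O(b/\lambda)$.

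Suppose $B$ and $M^{-1}$ have relative condition number at most $\chi$, with known spectral bounds. Chebyshev approximation gives a polynomial $P$ of degree $O(\sqrt\chi\log(1/\epsilon'))$ such that the symmetric matrix $P(BM)B$ lies in $(1\pm\epsilon')M^{-1}$.

Use $\epsilon'=1/2$ at levels $1\le j<J$, and $\epsilon'=m^{-3}$ at level $0$. Level $j$ then performs $O((C_1\sqrt b)^j\log m)$ multiplications, where $C_1$ is absolute and the implied constant depends on $b$ and $\lambda$.

Fix $b$ so large that $C_1\sqrt b\le b^{2/(4-\delta)}$, which is less than $b$. The number of rounds is $O(b^{2J/(4-\delta)}\log m)$. The number of scalars broadcast is

$$\tilde O\Big(KD_J^2+K\sum_{j=0}^J(C_1\sqrt b)^jD_j\Big)=\tilde O\big(K(m^2/b^{2J}+m/\epsilon^2)\big).$$

Choose the largest $J$ compatible with the round limit and with $b^J\le\sqrt m$. Then $b^{2J}=\tilde\Omega(\min\{m,R^{4-\delta}\})$, which gives the stated cost.

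If no $J\ge1$ is feasible, then $R=O(\log m)$. In that case, broadcast all labels and all rows of $Z_0$ in one round, and compute the same outputs publicly.

**Precision.** Evaluate the polynomials by Horner's rule. A rounding error is subsequently multiplied by $O(1)$ operators at each enclosing level and by $O(\log m)$ operators at level $0$. These operators and the polynomial coefficients have size $m^{O(1)}$. There are polynomially many rounding errors, so their total amplification is $m^{O(\log m)}$. Using $O(\log^2(m/\epsilon))$ bits per scalar makes their effect smaller than $m^{-2}$.

**Accuracy.** The bound on $\widehat\Gamma$ follows directly from (13).

For the predictions, first replace $B_0$ by $M_0^{-1}$. Fix a validation input $x$. Gaussian conditioning gives

$$(\xi_r(x))_{r\le D_0}=Z_0^\top\boldsymbol\Theta^{-1}\Theta(S,x)+\sigma_x\varepsilon_x,$$

where $\sigma_x\le1$ and $\varepsilon_x$ is a standard Gaussian vector independent of $Z_0$. Since $Z_0\widehat w=\boldsymbol y$, the prediction at $x$ is

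$$f_S(x)+\sigma_x\langle\varepsilon_x,\widehat w\rangle .$$

When the first relation in (13) holds,

$$\|\widehat w\|^2=\boldsymbol y^\top M_0^{-1}\boldsymbol y/D_0\le\epsilon^2/100 .$$

By Markov's inequality, the root mean squared difference from $f_S$ on $T$ is then at most $\epsilon$, with probability at least $0.99$.

Restoring $B_0$ changes $\widehat w$ by at most $m^{-3}\|\widehat w\|$. The mean squared norm of the vectors $(\xi_r(x))_r$ over $T$ is at most $100D_0$ with probability at least $0.99$. The resulting change in the predictions is therefore $O(m^{-2})$ in root mean square. The triangle inequality proves the bound on $\widehat{\mathcal L}$. □

### A.3. Proofs of Propositions 1 and 2

**Proposition 1.** The Shapley values sum to $-\sqrt{\Gamma(S)}$, and $\Gamma(S)\le2/g_1$. A sufficiently accurate Shapley vector therefore estimates $\Gamma(S)$ within $\epsilon_0$. Theorem 1 gives the lower bound.

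For the upper bound, sample $O(K^2\log K/\epsilon^2)$ public orderings of the contributors. The game is bounded. By Hoeffding's inequality, the average marginal contributions have $\ell_1$ error at most $\epsilon/2$ with probability at least $0.9$.

Run the protocol of Theorem 2 in parallel on all prefix coalitions, with a small inverse-polylogarithmic error parameter. The relations (13) pass to principal submatrices, so a single event ensures accuracy for every coalition. Each coalition's score is then correct within $\epsilon/(4K)$, and the total cost increases only by a polylogarithmic factor. □

**Proposition 2.** Use the matrix $Z$ of Appendix A.1.1 with $H=200$. It satisfies

$$Z^\top Z\preceq(p+Hn)I\preceq5Hn^2I .$$

Relations (3) and (4) do not require $N\ge p$. They place the optimal value, divided by $m_S$, in the interval

$$\big[\Delta^2/36,\ (\Delta+2/H)/3\big].$$

Under the null law, this ratio is at least $1/36$ with probability $0.99$. Under the planted law, it is at most $1/200$ with probability $0.99$. A factor-2 estimate therefore distinguishes the two laws.

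Take $L=K/4$ and a large constant $q$. Choose the largest $h$ for which $k=2(3q)^h+1$ and $n=H+2Lk$ satisfy $1+5Hn^2\le\chi$. Then $n\asymp\sqrt\chi$ and $q^h=\Omega(\chi^{1/2-\delta})$.

Put $N=\lfloor d/(n+1)\rfloor=\Omega(\sqrt d)$, pad $Z$ with zero columns, and choose $\eta$ as in Appendix A.1.5. By Lemmas A.2 and A.5, a protocol with at most $q^h$ rounds has cost

$$\Omega(N^{2-8/K})=\Omega(d^{2-8/K}/\chi).\qquad\square$$
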